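# The Minimax Cost of Action Quantization in Behavior Cloning

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive policies for continuous control are trained on quantized actions. Cao and Xie (2026) bounded the resulting regret by $O(H^2\varepsilon)$ for stable dynamics and smooth policies, where $H$ is the horizon and $\varepsilon$ the quantization error. Their lower bound was $\Omega(H\varepsilon)$.

We sharpen their upper bound and determine the minimax regret up to universal constants. For Hellinger-Lipschitz policies, which include Gaussian and softmax policies, the quantization cost of log-loss behavior cloning is $O(H^{3/2}\varepsilon)$. It falls to $O(H\varepsilon+H^2\varepsilon^2)$ if the expert is also optimal or has bounded advantages. No offline learner improves either rate. Under total variation smoothness alone, $H^2\varepsilon$ is unavoidable, even with unlimited demonstrations and a realizable finite model class. Finally, for contractive stochastic dynamics, a model-based controller trained with expert-free rollouts attains $O(H\varepsilon)$ without policy smoothness.

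## 1 Introduction

Behavior cloning (BC) fits a policy to demonstrations by supervised learning. Many robot policies now do this with next-token prediction (Brohan et al., 2022; Kim et al., 2024). Each demonstrated action is replaced by a token from a finite codebook, and the robot executes the codebook entry. The rounding perturbs the next state, which perturbs the next decision.

Cao and Xie (2026) analyzed this feedback. For stable dynamics and a finite class $\Pi$ of token policies that are Lipschitz in total variation, they proved that log-loss BC on $n$ demonstrations has regret

$$O\Big(H\sqrt{\log|\Pi|/n}+H^2\varepsilon\Big).\tag{1}$$

The quantization term of their lower bound is $H\varepsilon$. They proposed a model-based algorithm to attain it, but that guarantee fails for stochastic transitions (Section 4). This paper closes the gap.

**Contributions.**

1. We prove a sharper regret bound for log-loss BC under the same local stability condition (Theorems 2 and 3). It implies (1), and it improves the two terms through the expert's advantage variance and the policy's Hellinger modulus.
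2. We give a closed-loop model-based controller whose quantization cost is linear in $H$ for contractive stochastic systems (Theorem 4).
3. We prove that the bound for BC is minimax optimal among all offline learners (Theorems 5 and 6).

The quantization terms are as follows, with constant Lipschitz parameters and every entry capped at $H$.

| Policies are Lipschitz in | Expert | Previous bound for BC | Minimax rate, attained by BC |
|---|---|---|---|
| Total variation | arbitrary, or optimal | $H^2\varepsilon$ | $H^2\varepsilon$ |
| Hellinger distance | arbitrary | $H^2\varepsilon$ | $H^{3/2}\varepsilon$ |
| Hellinger distance | optimal, or bounded advantages | $H^2\varepsilon$ | $H\varepsilon+H^2\varepsilon^2$ |

### 1.1 Related Work

**Statistical limits of imitation learning.** Quadratic compounding of estimation error, and lower bounds based on absorbing failure states, go back to Ross and Bagnell (2010) and Rajaraman et al. (2020). Our lower bounds must produce lasting failures in a stable system that forgets past actions. Foster, Block and Misra (2024) introduced the Hellinger analysis of log-loss BC and the advantage variance used here. Lemma 9 is their regret inequality with a logarithmic factor removed.

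**Stability in continuous control.** Total variation continuity, and its use in trajectory couplings, are due to Block et al. (2023). Simchowitz et al. (2025) exhibit exponential compounding in continuous control, and Zhang et al. (2026) study remedies. We take the setting, the probabilistic stability condition and the dequantization kernel from Cao and Xie (2026).

**Action tokenizers.** Sun et al. (2026) bound the change in optimal value caused by quantizing the action space. Chen et al. (2026) study which tokenizer properties matter for robot policies. Our question is the minimax regret of learning from tokenized demonstrations.

## 2 Preliminaries

### 2.1 Background

**Markov decision process.** States and actions lie in Borel subsets $\mathcal X,\mathcal U$ of Euclidean spaces. Transitions $T$ are represented by $x_1=f_0(\omega_0)$ and $x_{h+1}=f_h(x_h,u_h,\omega_h)$, with independent noises. As in Cao and Xie, each noise is recoverable from its transition. Rewards $r_h\in[0,1]$ satisfy
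$$|r_h(x,u)-r_h(y,v)|\le L_r(\|x-y\|+\|u-v\|).$$
A policy $\pi$ has trajectory law $\mathbb P^{\pi,T}$ and expected return $J(\pi)$. The expert $\pi^*$ is Markov, and $\mathbb P^*,\mathbb E^*$ refer to its trajectory.

**Advantage variance.** Let $V_h$ be the expert's value function, with $V_{H+1}=0$, and let $A_h=r_h+T_hV_{h+1}-V_h$. Define
$$\sigma_*^2=\sum_{h=1}^H\mathbb E^*A_h(x_h,u_h)^2 .$$
The $A_h$ are among the orthogonal martingale increments of the return, so $\sigma_*^2\le\operatorname{Var}^*(\sum_h r_h)\le H^2$. If $|A_h|=O(1)$, then $\sigma_*=O(\sqrt H)$. If $\pi^*$ is optimal, then $\sigma_*=0$, because reweighting $\pi_h^*$ by $1+A_h/H$ raises the return by $\mathbb E^*A_h^2/H$.

**Quantizer.** A quantizer $q$ maps $\mathcal U$ onto a finite set $\tilde{\mathcal U}\subset\mathcal U$ of tokens. The expert's token policy is $q\#\pi^*$. Let $\rho_h(\cdot\mid a,x)$ be the law of the expert's action given its token $a$ and the state $x$. Tokens of probability zero are assigned an arbitrary law on $q^{-1}(a)$. Tokenized demonstrations then have transition kernel $M=T\circ\rho$. The mean and root mean square errors are
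$$\varepsilon_q=\frac1H\mathbb E^*\sum_h\|u_h-q(u_h)\|,\qquad \bar\varepsilon_q=\Big(\frac1H\mathbb E^*\sum_h\|u_h-q(u_h)\|^2\Big)^{1/2}.$$
Both are at most $\varepsilon$ for a binning quantizer, meaning one with $\sup_u\|u-q(u)\|\le\varepsilon$.

**Notation.** The Hellinger distance is given by $D^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so $D^2\le\mathrm{TV}\le\sqrt2D$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

### 2.2 Behavior Cloning

Given $n$ independent demonstrations and a finite class $\Pi$ of Markov token policies, log-loss BC returns
$$\hat\pi\in\arg\max_{\pi\in\Pi}\sum_{i=1}^n\sum_{h=1}^H\log\pi_h(q(u_h^i)\mid x_h^i).$$
Maximum likelihood controls
$$\Delta(\hat\pi)=D^2\big(\mathbb P^{q\#\pi^*,M},\mathbb P^{\hat\pi,M}\big).$$
The return $J(\hat\pi)$, however, is earned under $T$ rather than $M$.

## 3 Regret Analysis Under Stability and Smoothness

### 3.1 Incremental Stability and Hellinger Continuity

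**Definition 1 (P-IISS; Cao and Xie, 2026).** Let $\gamma$ be a continuous, coordinatewise increasing function of finite nonnegative lists that vanishes at zero. The expert is *$(\gamma,\delta)$-$d$-locally probabilistically incrementally input-to-state stable* if the following holds. Couple its trajectory $(x,u)$ with the trajectory $(y,b)$ of any Markov policy so that both have the same noises. Then, for each $h$, the event
$$\Big\{\max_{k\le h}\|u_k-b_k\|\le d\Big\}\cap\Big\{\exists t\le h:\ \|x_{t+1}-y_{t+1}\|>\gamma\big((\|u_k-b_k\|)_{k\le t}\big)\Big\}$$
has probability at most $\delta$.

The expert is *globally P-EIISS* if this holds with $d=\infty$, $\delta=0$ and $\gamma(e_1,\dots,e_t)=C\sum_{k\le t}\eta^{t-k}e_k$, where $\eta\in(0,1)$. We write $\Gamma=C/(1-\eta)$.

**Definition 2 (Relaxed continuity).** Let $\kappa$ be nondecreasing and $\varepsilon'\ge0$. A token policy $\pi$ is *$\varepsilon'$-relaxed total variation continuous* (RTVC) with modulus $\kappa$ if, for all $h,x,y$, there is a token law $\nu$ such that

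- $\nu$ and $\pi_h(y)$ can be coupled within distance $\varepsilon'$ almost surely, and
- $\mathrm{TV}(\pi_h(x),\nu)\le\kappa(\|x-y\|)$.

It is *$\varepsilon'$-relaxed Hellinger continuous* (RHC) if this holds with $D^2$ in place of $\mathrm{TV}$.

Cao and Xie define RTVC through a coupling $(a,b)$ of $\pi_h(x),\pi_h(y)$ with $\Pr(\|a-b\|>\varepsilon')\le\kappa(\|x-y\|)$. The definitions agree. Given such a coupling, let $\nu$ be the law of the token that equals $a$ when $\|a-b\|\le\varepsilon'$ and equals $b$ otherwise. For the converse, glue the two couplings.

We call $\pi$ *$(L_1,L_2)$-smooth* if, for all $h,x,y$,
$$\mathrm{TV}(\pi_h(x),\pi_h(y))\le L_1\|x-y\|,\qquad D(\pi_h(x),\pi_h(y))\le L_2\|x-y\|.$$
We allow $L_2=\infty$, in which case bounds involving $L_2$ are read as infinite. This is the hypothesis behind (1). The Gaussian examples that motivate it have finite $L_2$.

**Proposition 1.** The following policies are $(\sqrt2L_2,L_2)$-smooth.

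1. Any quantization of a Gaussian policy with $L$-Lipschitz mean and covariance $s^2I$, with $L_2=L/(\sqrt8s)$.
2. Any token policy applied to the state plus $\mathcal N(0,s^2I)$ noise, with $L_2=1/(\sqrt8s)$.
3. Any softmax policy whose logits are each $L$-Lipschitz, with $L_2=L/\sqrt8$.

### 3.2 Upper Bound

Along a trajectory, put
$$e_h=\|u_h-q(u_h)\|+\varepsilon',\qquad g_1=0,\qquad g_h=\gamma(e_1,\dots,e_{h-1}).$$

**Theorem 2.** Let the expert be $(\gamma,\delta)$-$d$-locally P-IISS, and let $\hat\pi$ be any Markov token policy. Set $\Delta=\Delta(\hat\pi)$, $\Lambda=\mathbb E^*\sum_{h=1}^H\kappa(g_h)$, and
$$\mathcal B=\sigma_*\sqrt\Delta+H\Delta+L_r\mathbb E^*\sum_{h=1}^H(g_h+e_h)+H^2\delta+H\,\mathbb P^*\big(\max_he_h>d\big).$$

(i) If $\hat\pi$ is $\varepsilon'$-RTVC with modulus $\kappa$, then $|J(\pi^*)-J(\hat\pi)|\lesssim\mathcal B+H\Lambda$.

(ii) If $\hat\pi$ is $\varepsilon'$-RHC with modulus $\kappa$, then $|J(\pi^*)-J(\hat\pi)|\lesssim\mathcal B+\sigma_*\sqrt\Lambda+H\Lambda$.

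In (i), the term $\sigma_*\sqrt\Delta+H\Delta$ may also be replaced by $H\,\mathrm{TV}(\mathbb P^{q\#\pi^*,M},\mathbb P^{\hat\pi,M})$.

The last statement recovers Theorem 1 of Cao and Xie as they apply it to token policies. Part (ii) improves the quantization term because the modulus of a Hellinger-Lipschitz policy is quadratic.

**Theorem 3.** Suppose the expert is globally P-EIISS, $q\#\pi^*\in\Pi$, and every policy in $\Pi$ is $(L_1,L_2)$-smooth. Let $\Delta_n=\log(|\Pi|/\alpha)/n$. With probability at least $1-\alpha$, simultaneously for all $L_r$-Lipschitz rewards, log-loss BC satisfies
$$
\begin{aligned}
|J(\pi^*)-J(\hat\pi)|\lesssim{}&\sigma_*\sqrt{\Delta_n}+H\Delta_n+L_r(1+\Gamma)H\varepsilon_q\\
&+\min\Big\{H^2L_1\Gamma\varepsilon_q,\ \ \sigma_*\sqrt H\,L_2\Gamma\bar\varepsilon_q+H^2(L_2\Gamma\bar\varepsilon_q)^2\Big\}.
\end{aligned}
$$

Using $\sigma_*\le H$ and the first entry of the minimum gives (1), which is Theorem 2 of Cao and Xie. Under their hypotheses alone, the statistical term already improves to $H\Delta_n$ for optimal stochastic experts.

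**Proof sketch.** We run two copies of the system on the same noise. One executes dequantized actions and the other executes tokens. Demonstration and deployment are then two laws on one space, which differ only in how tokens are drawn. Stability keeps the copies close, so a Hellinger chain rule bounds the squared distance between these laws by $O(\Delta+\Lambda)$. A variance-sensitive change of measure converts this distance into regret. Appendix B gives the proof.

**Practical takeaways.** The bound (1) is informative only when $\varepsilon\lesssim1/H$. For Gaussian or softmax policies with binning, Theorem 3 is informative up to $\varepsilon\asymp H^{-1/2}$. If also $\sigma_*\lesssim\sqrt H$, plain BC has the optimal quantization cost $O(H\varepsilon)$ throughout the range $\varepsilon\lesssim1/H$.

## 4 Model-Based Augmentation Without Smoothness

### 4.1 Why Feedback Is Needed

Algorithm 1 of Cao and Xie simulates a trajectory in a learned model and executes its actions in open loop. Theorem 7 of their arXiv version states a quantization cost of $H\varepsilon_q$, with a statistical term that vanishes as $n\to\infty$.

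That statement fails for stochastic transitions. Let the states be independent uniform bits, unaffected by actions. Let the expert play $u_h=x_h$, let $r_h=1-|u_h-x_h|$, and let $q$ be the identity on $\{0,1\}$. The system is globally P-EIISS. Even with the exact policy and model, each action after the first is independent of the current real state, so the regret is $(H-1)/2$.

The coupling in their proof correlates the real noise with the simulated actions, whereas the algorithm makes them independent. This objection does not apply to deterministic transitions. Theorem 5(a) below shows that no other offline algorithm achieves the stated guarantee in general.

### 4.2 A Closed-Loop Augmentation

We obtain a linear rate by assuming contraction and allowing rollouts that use neither rewards nor the expert. Let $\Pi\ni q\#\pi^*$ and $\mathcal M\ni M$ be finite classes. Let $\mathcal T$ be a finite class containing the restriction of each $T_h$ to tokens.

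**Algorithm 1.**

1. Fit $(\hat\pi,\hat M)\in\Pi\times\mathcal M$ to the tokenized demonstrations by maximum likelihood.
2. Define a controller with real state $y_h$ and internal state $x_h$, where $x_1=y_1$. It plays $a_h\sim\hat\pi_h(x_h)$ and observes $y_{h+1}$. It draws $x_{h+1}$, conditionally on $y_{h+1}$, from a $W_1$-optimal coupling of $\hat M_h(x_h,a_h)$ and $\hat T_h(y_h,a_h)$.
3. For $h=1,\dots,H$, run the controller $m$ times until it observes $y_{h+1}$. This requires only $\hat T_1,\dots,\hat T_{h-1}$. Fit $\hat T_h\in\mathcal T$ to the triples $(y_h,a_h,y_{h+1})$ by conditional maximum likelihood.

Here $W_1$ is the Wasserstein distance. Acting on a simulated state is Cao and Xie's idea. Updating that state through a coupling follows the policy refinement of Haesaert et al. (2017), and the stagewise fitting follows forward training (Ross and Bagnell, 2010).

**Theorem 4.** Suppose $\mathcal X$ is compact with diameter $B$ and, for some $\eta<1$,
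$$W_1(T_h(x,u),T_h(y,v))\le\eta\|x-y\|+C\|u-v\|.$$
With probability at least $1-2\alpha$, Algorithm 1 satisfies
$$
\begin{aligned}
|J(\pi^*)-J(\mathrm{alg})|\lesssim{}&L_r(1+\Gamma)H\varepsilon_q\\
&+\Big(1+\frac{L_rB}{1-\eta}\Big)H\left[\sqrt{\frac{\log(|\Pi||\mathcal M|/\alpha)}n}+\sqrt{\frac{H\log(H|\mathcal T|/\alpha)}m}\right].
\end{aligned}
$$

## 5 Lower Bound

Fix $H\ge4$, $N\ge2$, $\varepsilon\in(0,1]$, $\sigma\in[0,H]$, $L_1\in[1,\infty)$ and $L_2\in[1,\infty]$. Let $\mathcal C$ consist of all problems, in any dimension, such that

- $\sup_u\|u-q(u)\|\le\varepsilon$;
- the expert is globally P-EIISS with $C=2$ and $\eta=1/2$;
- $\Pi$ contains $q\#\pi^*$ and consists of at most $N$ policies, each $(L_1,L_2)$-smooth.

A reward is *admissible* if it is $1$-Lipschitz and gives $\sigma_*\le\sigma$. An *offline learner* knows $\mathcal X,\mathcal U,q,\Pi$ and receives $n$ tokenized demonstrations. It may output any randomized, history-dependent policy with actions in $\mathcal U$. Put
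$$\mathcal Q=\min\big\{H,\ H^2L_1\varepsilon,\ \sigma\sqrt H\,L_2\varepsilon+H^2L_2^2\varepsilon^2\big\}.$$

**Theorem 5.** The following statements hold for finite families in $\mathcal C$ that share a single known token policy and a known admissible reward.

(a) There is a family whose members have the same law of tokenized demonstrations, and on which every policy has average regret $\gtrsim\mathcal Q$.

(b) For each $n$, there is a family satisfying
$$\|f_h(x,u,\omega)-f_h(y,v,\omega)\|\le\tfrac12\|x-y\|+\|u-v\|$$
on which every offline learner has average expected regret $\gtrsim\mathcal Q$. This holds even if the learner sees the unquantized actions.

If $L_2=\infty$ or $\sigma=0$, the experts in both families are optimal.

For example, take $L_1=1$, $L_2=\infty$ and $\varepsilon=1/H$ in (a). The kernels $T\circ\rho$ of the family form a realizable finite model class that does not depend on $n$. Every offline learner still has regret $\Omega(H)$ at every sample size, although $H\varepsilon=1$.

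**Theorem 6.** For every $n\ge1$,
$$
\inf_{\text{learners}}\ \sup_{\mathcal C}\ \mathbb E\sup_{r\text{ admissible}}\big[J_r(\pi^*)-J_r(\hat\pi)\big]
\asymp\min\Big\{H,\ \sigma\sqrt{\frac{\log N}n}+\frac{H\log N}n+H\varepsilon+\mathcal Q\Big\}.
$$
Log-loss BC attains this rate.

The lower bound uses the supremum over rewards inside the expectation only for the term $\sigma\sqrt{\log N/n}$.

**Proof sketch.** A stable system forgets past actions, so lasting information must circulate through the policy. In our instances the state displays a memory value and a one-time password, which the policy echoes. The password prevents the learner from forging a better memory value. The part of each expert action that $q$ erases carries a hint about the next move, and missing these hints permanently changes the memory. Appendix D gives the proofs.

## 6 Conclusion

We determined the minimax regret of offline imitation from quantized actions for stable dynamics and smooth policies, and showed that log-loss BC attains it. Two questions remain open. Our hard instances are finite subsets of spaces whose dimension grows with the parameters, so better rates may be possible in fixed dimension. We also do not know whether the rollouts in Theorem 4 are necessary when contraction and a finite model class are both available.

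# Appendix

## A Supervised Learning and Change-of-Measure Guarantees

**Lemma 7 (Maximum likelihood).** If a finite class $\mathcal G$ contains the data law $P$, then the maximum likelihood estimate $\hat P$ from $n$ independent samples satisfies $\Pr(D^2(P,\hat P)>t)\le|\mathcal G|e^{-nt}$.

*Proof.* Apply Markov's inequality to the square root of the likelihood ratio. A law $Q$ has likelihood at least that of $P$ with probability at most $(1-D^2(P,Q))^n$. Take a union bound. ∎

We use two standard inequalities. For densities $p,p'$ we have $p'\le2(p\wedge p')+2(\sqrt p-\sqrt{p'})^2$. Hence, for $0\le G\le1$,
$$\mathbb E_QG\le2\int G\,d(P\wedge Q)+4D^2(P,Q)\le2\mathbb E_PG+4D^2(P,Q).\tag{2}$$
Also $|p-p'|\le2\sqrt p\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2$. For $|G|\le b$, Cauchy–Schwarz gives
$$|\mathbb E_PG-\mathbb E_QG|\le2\sqrt{2\mathbb E_PG^2}\,D(P,Q)+2bD^2(P,Q).\tag{3}$$

The next lemma is a truncated form of Hellinger subadditivity (Jayram, 2009; Foster, Han, Qian and Rakhlin, 2024).

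**Lemma 8 (Chain rules).** Let $P,Q$ be laws of an $H$-step process with a common initial law and history-dependent kernels $P_h,Q_h$. Put $d_h=D^2(P_h,Q_h)$ and $t_h=\mathrm{TV}(P_h,Q_h)$. Then
$$D^2(P,Q)\le6\,\mathbb E_P\Big[1\wedge\sum_hd_h\Big],\qquad \mathrm{TV}(P,Q)\le2\,\mathbb E_P\Big[1\wedge\sum_ht_h\Big].$$

*Proof.* Let $\xi_h\ge0$ be the square root of the density of the absolutely continuous part of $Q_h$ with respect to $P_h$. Put $Z_h=\prod_{k\le h}\xi_k$, so that $D^2(P,Q)=1-\mathbb E_PZ_H$. Under $P$, conditionally on the past, $\mathbb E(1-\xi_h)=d_h$ and $\mathbb E(1-\xi_h)^2\le2d_h$.

For $z\ge0$ let $\psi(z)=\frac12\big((2-z)_+^2-1\big)$. Then $\psi(1)=0$, $\psi(z)\ge1-z$, the range of $\psi$ has length $2$, and $\psi'$ is $1$-Lipschitz. Moreover,
$$
\psi(z\xi)-\psi(z)\le
\begin{cases}
z(2-z)(1-\xi)+\tfrac12z^2(1-\xi)^2,&z\le2,\\
2(1-\xi)^2,&z>2.
\end{cases}
$$
In both cases the conditional mean of $\psi(Z_h)-\psi(Z_{h-1})$ is at most $4d_h$.

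Let $\tau$ be the largest $h\le H$ with $\sum_{k\le h}d_k\le1$. The event $\{h\le\tau\}$ is determined before step $h$. Therefore
$$D^2(P,Q)\le\mathbb E_P\psi(Z_H)\le4\,\mathbb E_P\sum_{h\le\tau}d_h+2P(\tau<H)\le6\,\mathbb E_P\Big[1\wedge\sum_hd_h\Big].$$

For total variation, define $\tau$ using $t_h$, and couple the processes maximally at each step until they disagree. The probability of a disagreement is at most $\mathbb E_P\sum_{h\le\tau}t_h+P(\tau<H)$. ∎

**Lemma 9 (Variance-sensitive regret).** Let $\pi$ be any history-dependent policy and $D=D(\mathbb P^*,\mathbb P^{\pi,T})$. Then
$$|J(\pi^*)-J(\pi)|\le4\sigma_*D+6HD^2.$$

*Proof.* Let $S_h=\sum_{k\le h}A_k(x_k,u_k)$. Let $\tau$ be the first $h$ with $|S_h|>H$, or $H$ if there is none. Set
$$G=S_\tau+\Big(\sum_{h>\tau}r_h-V_{\tau+1}(x_{\tau+1})\Big).$$
Since $|A_h|\le H$, we have $|G|\le3H$. Telescoping gives
$$\sum_{h=1}^Hr_h-G=V_1(x_1)+\sum_{h\le\tau}\big[V_{h+1}(x_{h+1})-T_hV_{h+1}(x_h,u_h)\big].$$
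The right side has mean $J(\pi^*)$ under every policy. Thus $J(\pi^*)-J(\pi)=\mathbb E^*G-\mathbb E^\pi G$.

Under the expert, $S_h$ is a martingale, so $\mathbb E^*S_\tau^2\le\sigma_*^2$. The parenthesis in $G$ has mean zero given the history through $x_{\tau+1}$. It is at most $H$ in absolute value and vanishes unless $|S_\tau|>H$. Hence
$$\mathbb E^*G^2\le\sigma_*^2+H^2\,\mathbb P^*(|S_\tau|>H)\le2\sigma_*^2.$$
Apply (3). ∎

## B Proofs from Section 3

### B.1 Proof of Proposition 1

Gaussians with means $\mu,\mu'$ and covariance $s^2I$ have $D^2=1-\exp(-\|\mu-\mu'\|^2/(8s^2))$. Data processing gives the first two claims.

For softmax, let $F(t)$ be the log-partition function along the segment between logit vectors $\ell$ and $\ell'$. Its second derivative is a variance, which is at most $\|\ell-\ell'\|_\infty^2$. Therefore
$$D^2=1-\exp\big(F(\tfrac12)-\tfrac12F(0)-\tfrac12F(1)\big)\le\|\ell-\ell'\|_\infty^2/8.$$
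In all three cases, use $\mathrm{TV}\le\sqrt2D$. ∎

### B.2 Proof of Theorem 2

**Step 1: four laws on one space.** Let $\nu_h(x,y)$ be the law that Definition 2 provides for $\hat\pi$. Disintegrating its coupling gives a kernel $K_h(\cdot\mid a,x,y)$ that moves $a$ by at most $\varepsilon'$ and maps $\nu_h(x,y)$ to $\hat\pi_h(y)$. Set $K_h=\delta_a$ on tokens of $\nu_h$-probability zero. These choices can be made measurably, by minimizing the divergence over a compact polytope of couplings.

Start from $x_1=y_1=f_0(\omega_0)$. At step $h$, draw a token $a_h$. Then independently draw
$$u_h\sim\rho_h(\cdot\mid a_h,x_h),\qquad b_h\sim K_h(\cdot\mid a_h,x_h,y_h),$$
and fresh noise $\omega_h$. Set
$$x_{h+1}=f_h(x_h,u_h,\omega_h),\qquad y_{h+1}=f_h(y_h,b_h,\omega_h).$$
Since $q(u_h)=a_h$, we have $\|u_h-b_h\|\le e_h$.

Let $\tau$ be the first $h\le H$ with $e_h>d$ or $\|x_{h+1}-y_{h+1}\|>g_{h+1}$, and let $\tau=\infty$ if there is none. The event $\{h\le\tau\}$ is determined before step $h$, and on it $\|x_h-y_h\|\le g_h$. We consider four rules for the token.

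| Law | Distribution of $a_h$ |
|---|---|
| $P$ | $(q\#\pi^*)_h(x_h)$ |
| $\hat P$ | $\hat\pi_h(x_h)$ |
| $Q$ | $\nu_h(x_h,y_h)$ |
| $Q'$ | $\nu_h(x_h,y_h)$ if $h\le\tau$, and $\hat\pi_h(x_h)$ otherwise |

Under $P$, the pair $(x,u)$ has law $\mathbb P^*$. Under $Q$, the pair $(y,b)$ has law $\mathbb P^{\hat\pi,T}$. Under all four laws, $(x,u)$ is the trajectory of a history-dependent policy.

**Step 2: distances.** Relative to the law with uniformly drawn tokens, the densities of $P$ and $\hat P$ depend only on $(x,a)$. Their Hellinger and total variation distances therefore equal those of their $(x,a)$-marginals. In particular, $D^2(P,\hat P)=\Delta$.

In both cases of the theorem, the step-$h$ kernels of $\hat P$ and $Q'$ have squared Hellinger distance at most $\kappa(g_h)$. In case (i) this uses $D^2\le\mathrm{TV}$. Lemma 8 and (2) give
$$D^2(\hat P,Q')\le6\,\mathbb E_{\hat P}\Big[1\wedge\sum_h\kappa(g_h)\Big]\le12\Lambda+24\Delta.$$
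By the triangle inequality,
$$D^2(P,Q')\lesssim\Delta+\Lambda.\tag{4}$$
In case (i), the total variation part of Lemma 8 also gives
$$\mathrm{TV}(\hat P,Q')\le4\Lambda+8\Delta.\tag{5}$$

**Step 3: the probability of leaving the stable regime.** Let $P^h,Q^h$ be the laws of the history through step $h$, including $\omega_h$. We claim that
$$(P^h\wedge Q^h)(\tau=h,\ e_h\le d)\le\delta.\tag{6}$$

Draw the entire noise sequence, which has the same law under $P$ and $Q$. Given it, maximally couple the first $h$ steps of a $P$-run and a $Q$-run. Complete each run according to its own conditional law. Future noise is independent of the first $h$ steps under both laws, so the measure of agreeing prefixes is $P^h\wedge Q^h$.

The pair $(x,u)$ from the first run and the pair $(y,b)$ from the second form a shared-noise coupling of $\mathbb P^*$ and $\mathbb P^{\hat\pi,T}$. Suppose the prefixes agree, $\tau=h$ and $e_h\le d$. Then $\|u_k-b_k\|\le e_k\le d$ for all $k\le h$, while
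$$\|x_{h+1}-y_{h+1}\|>g_{h+1}\ge\gamma\big((\|u_k-b_k\|)_{k\le h}\big).$$
Definition 1 now proves (6).

The history stopped at $\tau\wedge H$ has the same law under $Q$ and $Q'$. Apply the first inequality of (2) to the stopped histories, and use data processing:
$$
\begin{aligned}
Q'(\tau\le H)&\le2\sum_h(P^h\wedge Q^h)(\tau=h)+4D^2(P,Q')\\
&\le2H\delta+2\,\mathbb P^*\big(\max_he_h>d\big)+4D^2(P,Q').
\end{aligned}\tag{7}
$$

**Step 4: returns.** Put $R^x=\sum_hr_h(x_h,u_h)$ and $R^y=\sum_hr_h(y_h,b_h)$. On $\{\tau=\infty\}$, the measures $Q$ and $Q'$ coincide, and $|R^x-R^y|\le H\wedge L_r\sum_h(g_h+e_h)$. Since $J(\hat\pi)=\mathbb E_QR^y$,
$$|J(\hat\pi)-\mathbb E_{Q'}R^x|\le\mathbb E_{Q'}\Big[H\wedge L_r\sum_h(g_h+e_h)\Big]+HQ'(\tau\le H)\lesssim\mathcal B+H\Lambda,$$
by (2), (4) and (7).

It remains to compare $\mathbb E_{Q'}R^x$ with $J(\pi^*)$. In case (ii), Lemma 9, data processing and (4) bound the difference by a constant times $\sigma_*\sqrt{\Delta+\Lambda}+H(\Delta+\Lambda)$. In case (i), Lemma 9 gives
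$$|J(\pi^*)-\mathbb E_{\hat P}R^x|\le4\sigma_*\sqrt\Delta+6H\Delta,\tag{8}$$
and (5) gives $|\mathbb E_{\hat P}R^x-\mathbb E_{Q'}R^x|\lesssim H(\Lambda+\Delta)$.

In case (i), $\sigma_*$ enters only through (8). For the last statement of the theorem, bound the left side of (8) by $H\,\mathrm{TV}(P,\hat P)$ and use $\Delta\le\mathrm{TV}(P,\hat P)$ elsewhere. ∎

### B.3 Proof of Theorem 3

Lemma 7 gives $\Delta(\hat\pi)\le\Delta_n$ with probability at least $1-\alpha$, and this event does not involve the reward. Take $\varepsilon'=0$, $d=\infty$ and $\delta=0$. Young's convolution inequality gives
$$\sum_hg_h\le\Gamma\sum_he_h,\qquad\sum_hg_h^2\le\Gamma^2\sum_he_h^2.$$
Apply Theorem 2(i) with $\kappa(t)=L_1t$, for which $\Lambda\le HL_1\Gamma\varepsilon_q$. If $L_2<\infty$, also apply Theorem 2(ii) with $\kappa(t)=L_2^2t^2$, for which $\Lambda\le H(L_2\Gamma\bar\varepsilon_q)^2$. Take the smaller bound. ∎

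## C Proofs from Section 4

### C.1 Proof of Theorem 4

Optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22). Fix everywhere-defined versions of their conditional laws.

Let $Q$ be the law of $(x,y,a)$ under the deployed controller. Let $\hat Q$ be the law obtained by drawing $y_{h+1}$ from $\hat T_h$ instead of $T_h$. Under $\hat Q$, the pair $(x_{h+1},y_{h+1})$ is drawn from the chosen optimal coupling, so $(x,a)$ has law $\mathbb P^{\hat\pi,\hat M}$. Put $P=\mathbb P^{q\#\pi^*,M}$ and
$$\zeta=\mathrm{TV}(Q,\hat Q)+\mathrm{TV}(P,\mathbb P^{\hat\pi,\hat M}).$$

Given all earlier data, the triples in round $h$ are independent and have their $Q$-law. By Lemma 7, with probability at least $1-2\alpha$,
$$D^2(P,\mathbb P^{\hat\pi,\hat M})\le\frac{\log(|\Pi||\mathcal M|/\alpha)}n,\qquad\max_h\mathbb E_QD^2\big(T_h(y_h,a_h),\hat T_h(y_h,a_h)\big)\le\frac{\log(H|\mathcal T|/\alpha)}m.$$
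By Lemma 8, $\zeta$ is then at most a constant times the bracket in Theorem 4.

Let $z_h=\mathbb E_{\hat Q}\|x_h-y_h\|$, so $z_1=0$. The triangle inequality and $W_1\le B\,\mathrm{TV}$ give
$$
z_{h+1}\le\eta z_h+\mathbb E_{\hat Q}\Big[B\,\mathrm{TV}(\hat M_h,M_h)(x_h,a_h)+W_1(M_h,T_h)(x_h,a_h)+B\,\mathrm{TV}(T_h,\hat T_h)(y_h,a_h)\Big].
$$
An expected conditional total variation distance is at most twice the joint distance. The first and third terms therefore contribute at most $2B\zeta$ together. For the middle term, change measure to $P$ and use convexity of $W_1$. This bounds it by $B\zeta+C\,\mathbb E^*\|u_h-q(u_h)\|$. Summing over $h$ gives
$$\sum_hz_h\le\frac{CH\varepsilon_q+3BH\zeta}{1-\eta}.$$

Now compare, in order,
$$J(\mathrm{alg}),\quad\mathbb E_{\hat Q}\sum_hr_h(y_h,a_h),\quad\mathbb E_{\hat Q}\sum_hr_h(x_h,a_h),\quad\mathbb E_P\sum_hr_h(x_h,a_h),\quad J(\pi^*).$$
The successive differences total at most $H\zeta+L_r\sum_hz_h+L_rH\varepsilon_q$. ∎

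## D Proofs from Section 5

### D.1 Proof of Theorem 5

Put $\kappa_1=L_1\varepsilon$, $\kappa_2=L_2^2\varepsilon^2$ and $p=\sigma^2/H^3\le1/H$. When $L_2<\infty$, we have $\sigma\sqrt H L_2\varepsilon=H^2\sqrt{p\kappa_2}$.

**Step 1: a game with hints.** A game has finite sets $\mathsf M,\mathsf C,\mathsf S$ of memories, moves and hints. It starts at $m_0$, and memory $m$ earns $v(m)\in[0,1]$. Move $c$ under hint $s$ changes the memory to $F(m,c,s)$. An informed player sees $s$ and draws $c\sim p_s$.

We require that, for some $\chi\in[0,1]$ and all $m,c,s,s'$,
$$\mathrm{TV}(p_s,p_{s'})\le\kappa_1,\qquad D^2(p_s,p_{s'})\le\kappa_2,\qquad\frac1{|\mathsf S|}\sum_{t\in\mathsf S}v(F(m,c,t))=\chi v(m).\tag{9}$$
Let $v_j$ be the informed player's expected reward after $j$ moves, and define
$$\mathcal G=\sum_{j=1}^{H-3}\big(v_j-\chi^jv(m_0)\big).$$
We construct a game with $\mathcal G\gtrsim\mathcal Q$, using the inequality $1-(1-t)^j\ge\frac12\min\{1,jt\}$ for $t\in[0,1]$.

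*Game I, used when $p\le\kappa_2$.* Let $\mu=\min\{1,\kappa_1,\kappa_2\}$ and $k=1+\lceil1/\mu\rceil\le3/\mu$. Take
$$\mathsf M=\{0,1\},\quad\mathsf C=\mathsf S=\{1,\dots,k\},\quad m_0=1,\quad v(m)=m,\quad F(m,c,s)=m\,\mathbf 1\{c\ne s\}.$$
Let $p_s$ be uniform on $\mathsf C\setminus\{s\}$. For $s\ne s'$, both $\mathrm{TV}$ and $D^2$ equal $1/(k-1)\le\mu$. Also $\chi=1-1/k$ and $v_j=1$. Hence
$$\mathcal G\gtrsim\min\{H,H^2\mu\}\ge\mathcal Q/2.$$

*Game II, used when $p>\kappa_2$.* Let $\beta=\min\{\kappa_1/p,\sqrt{\kappa_2/p}\}<1$. Take
$$\mathsf M=\mathsf C=\{-1,0,1\},\quad\mathsf S=\{-1,1\},\quad m_0=0,\quad v(m)=\tfrac{1+m}2.$$
Let $F(0,c,s)=cs$, and let the memories $\pm1$ be absorbing. Set $p_s(0)=1-p$ and $p_s(\pm s)=p(1\pm\beta)/2$. For $s\ne s'$ we have $\mathrm{TV}=p\beta$ and $D^2=p(1-\sqrt{1-\beta^2})\le p\beta^2$. Thus (9) holds with $\chi=1$. Since $v_j=\frac12+\frac\beta2(1-(1-p)^j)$,
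$$\mathcal G\gtrsim H^2p\beta=\min\{H^2\kappa_1,H^2\sqrt{p\kappa_2}\}\ge\mathcal Q/2.$$

**Step 2: embedding the game in a stable system.** For a symbol $i$ in a finite set, let $\langle i\rangle$ be the corresponding basis vector divided by $\sqrt2$. Distinct symbols are then at distance $1$.

Fix a large integer $Y$. A *key* $\theta_h=(s_h,w_h)$ consists of a hint and a password table $w_h:\mathsf M\to\{1,\dots,Y\}$. The keys $\theta_1,\theta_2$ are fixed and public. Let $\Theta$ be the set of sequences $\theta=(\theta_3,\dots,\theta_{H+1})$, identified with a cyclic group.

A *label* $\ell$ is either $\bot$ or a pair of a memory and a password. It is *valid at step $h$* if it has the form $(m,w_h(m))$. States and actions have the form
$$x=(\langle\ell\rangle,\ \varepsilon\langle s\rangle),\qquad u=(\langle(\ell,c)\rangle,\ \varepsilon\langle(s,j)\rangle),\qquad j\in\Theta.$$
The symbol $j$ is used only in Step 4. The quantizer resets $(s,j)$ to a fixed value, so its error is at most $\varepsilon$.

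The initial label is $(m_0,w_1(m_0))$, and the initial hint is $s_1$. Given the keys, the next state depends only on the action. Its hint is copied from the action. Its label is

- $(m_0,w_{h+1}(m_0))$, if $h\le2$;
- $(m',w_{h+1}(m'))$ with $m'=F(m,c,s_h)$, if $h\ge3$ and the action has the valid label $(m,w_h(m))$;
- $\bot$, otherwise.

This map is $1$-Lipschitz in the action. A state earns $v(m)$ if its label has memory $m$, and earns $0$ if its label is $\bot$. This reward is $1$-Lipschitz and does not depend on the keys.

At a state with label $\ell$ and hint $s$, the expert echoes $\ell$, draws $c\sim p_s$, and writes the hint $s_{h+1}$. Its token policy does not depend on the keys. States with different hints are at least $\varepsilon$ apart, and states with different labels are at least $1$ apart. By (9) and $L_1,L_2\ge1$, the token policy is $(L_1,L_2)$-smooth. Appending state coordinates that it ignores preserves this property.

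The expert plays the game as the informed player, starting at step $3$. For every key sequence, its expected return is $J_0+\mathcal G$, where
$$J_0=v(m_0)\sum_{h=1}^H\chi^{(h-3)_+}.$$
In Game I it always earns $H$, so it is optimal and $\sigma_*=0$. This game is the one used whenever $L_2=\infty$ or $\sigma=0$. In Game II its return differs from $H/2$ with probability at most $Hp$, so $\sigma_*^2\le H^3p/4\le\sigma^2$. These facts also hold for random keys.

**Step 3: a controller that does not know the keys.** Suppose $\theta$ is uniform and independent of a controller's randomness and side information. We claim that its expected return is at most
$$J_0+H^2/Y.\tag{10}$$

Fix that randomness and side information, and let $h\ge3$. The memory $m_h$ in the current label, or the fact that the label is $\bot$, is determined by $\theta_{<h}$. The observed history depends on $\theta_h$ only through the displayed password $w_h(m_h)$, if there is one. Condition on $\theta_{<h}$ and that password. The action is then fixed, while $s_h$ and the other entries of $w_h$ remain uniform.

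If the controller echoes a current label other than $\bot$, then (9) shows that the next reward has mean $\chi r(x_h)$. Any other submitted label is valid with probability at most $1/Y$. Therefore
$$\mathbb E\,r(x_{h+1})\le\chi\,\mathbb E\,r(x_h)+1/Y.$$
The first three rewards equal $v(m_0)$, so iterating proves (10).

**Step 4: part (a).** Index the problems by $\lambda\in\Theta$, and append a register to the state, initially set to a fixed dummy value. The only noise is a uniform $\theta\in\Theta$, drawn in the first transition. If the first action has symbol $j$, the register becomes
$$\mathsf R=\begin{cases}(0,\theta),&j=\lambda,\\(1,\theta+\lambda),&j\ne\lambda.\end{cases}$$
At step $h\ge2$ it is stored as $\varepsilon2^{2-h}\langle\mathsf R\rangle$. The dynamics and the expert of problem $\lambda$ recover $\theta$ from the register and proceed as in Step 2. The expert always uses $j=\lambda$. Thus both are Markov, and the noise is recoverable.

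Two trajectories with the same noise use the same keys. Their registers differ only if their first actions differ, and then $\|u_1-u_1'\|\ge\varepsilon$. Hence
$$\|x_{t+1}-x_{t+1}'\|\le\|u_t-u_t'\|+2^{1-t}\|u_1-u_1'\|.$$
This gives global P-EIISS with $C=2$ and $\eta=1/2$.

Demonstrations always show the register $(0,\theta)$, and $q$ erases $j$. Their law therefore does not depend on $\lambda$.

Fix a policy and draw $\lambda$ uniformly. Its first action has $j=\lambda$ with probability $1/|\Theta|\le1/Y$. Outside that event, its run agrees with a run in a modified system that uses the keys $\theta$ and always displays $(1,\theta+\lambda)$. This display is independent of $\theta$, so (10) applies to the modified system. The average regret is at least $\mathcal G-(H^2+H)/Y$, which exceeds $\mathcal G/2$ for large $Y$.

**Step 5: part (b).** Let $z_1,\dots,z_{H+2}$ be independent and uniform on $\{1,\dots,Z\}$. Append $(2\langle z_h\rangle,5\langle z_{h+1}\rangle)$ to the step-$h$ state of Step 2. The noise at step $h$ is $z_{h+2}$. A problem is specified by tables $\vartheta_h$, for $3\le h\le H+1$, that assign the keys $\theta_h=\vartheta_h(z_h)$.

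The dynamics remain $1$-Lipschitz in the action. To check contraction, fix the action and noise and compare two states.

- If their $z_{h+1}$ differ, they are at least $5$ apart, and their successors are at most $\sqrt5$ apart.
- If their $z_{h+1}$ agree but their $z_h$ differ, they are at least $2$ apart, and their successors are at most $1$ apart.
- Otherwise their successors coincide.

This proves the inequality in (b), which implies the required P-EIISS property.

Draw all table entries independently and uniformly. With probability at least $1-nH/Z$, no deployment value $z_h$ with $3\le h\le H+1$ equals the corresponding $z_h$ of a demonstration. On this event, the deployment keys remain independent and uniform given all the $z$'s and the unquantized demonstrations. By (10), the average expected regret is at least
$$\mathcal G-H^2/Y-nH^2/Z,$$
which exceeds $\mathcal G/2$ for large $Y$ and $Z$. ∎

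### D.2 Proof of Theorem 6

**Upper bound.** The proof of Theorem 3 holds for all rewards at once, with $\Delta(\hat\pi)$ in place of $\Delta_n$. Integrating the tail in Lemma 7 gives $\mathbb E\Delta(\hat\pi)\le(1+\log N)/n$. Apply Jensen's inequality and the trivial bound $H$.

**Lower bound.** It suffices to obtain each term separately. Theorem 5 gives $\mathcal Q$. The remaining constructions are standard, and are variants of those in Cao and Xie (2026), Foster, Block and Misra (2024), and Rajaraman et al. (2020).

*The term $H\varepsilon$.* Take one state and the actions $\{-\varepsilon,0,\varepsilon\}$, all quantized to $0$. For a uniform sign $s$, the expert plays $s\varepsilon$ and the reward is $(1+su)/2$. Then $\sigma_*=0$, the data do not depend on $s$, and the average regret is $H\varepsilon/2$.

For the statistical terms, let $K=\lfloor\log_2N\rfloor$. Use states $(z,b)\in\{0,\dots,K\}\times\{0,1\}\subset\mathbb R^2$, actions $\{0,1\}$, and the identity quantizer. Initially $b=0$, and the transition is $x_{h+1}=(z,u_h)$. The experts are indexed by $\theta\in\{0,1\}^K$ and play $b$ after the first step. The system is P-EIISS. Distinct points are at least $1$ apart, so the smoothness and Lipschitz conditions hold automatically.

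*The term $H\log N/n$.* Give each $z\ge1$ initial probability $1/\max\{K,2n\}$, and give the remaining mass to $z=0$. Put $\theta_0=0$. The expert first plays $\theta_z$, and the reward is $\mathbf 1\{u=\theta_z\}$, so $\sigma_*=0$. Each $z\ge1$ is absent from the data with probability at least $1/2$. For uniform $\theta$, the expected regret from an unseen $z$ is $H/2$, and no context has negative regret. The total is at least $\frac H4\min\{1,K/(2n)\}$.

*The term $\sigma\sqrt{\log N/n}$.* If $K>n$, the preceding bound is already of order $H$. Otherwise let $z$ be uniform on $\{1,\dots,K\}$ and put $\beta=\frac18\sqrt{K/n}$. The expert's first action is Bernoulli with mean $p_z=\frac12+\beta(2\theta_z-1)$.

For $w\in\{0,1\}^K$, the reward $(\sigma/H)\mathbf 1\{u=w_z\}$ has return in $[0,\sigma]$ and is admissible. Let $\hat p_z$ be the time-averaged probability that the learned policy plays $1$ from context $z$. Maximizing the regret over $w$ gives
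$$\frac\sigma K\sum_{z=1}^K|p_z-\hat p_z|.$$
Changing one bit of $\theta$ changes the data law by a Kullback–Leibler divergence of
$$\frac nK\,2\beta\log\frac{1+2\beta}{1-2\beta}\le\frac16.$$
By Pinsker's inequality, the two laws are within total variation distance $1/2$. The two-point bound then gives $\mathbb E|p_z-\hat p_z|\ge\beta/2$ for each $z$, on average over uniform $\theta$. The expected supremum of the regret is at least $\sigma\beta/2$. ∎
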